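\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Tight Quadratic Bounds for Rank Selection in\\ Regularized Scale-invariant Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge penalties on the factors of a Canonical Polyadic Decomposition act as a concave group-sparse penalty on its rank-one components, and are therefore used to select the rank. Cohen and Leplat asked whether this implicit penalty can fail to produce low-rank solutions. We determine the worst-case number of components for third-order tensors within a factor of four. There are tensors of rank at most $k$ for which every global minimizer of the overparameterized problem has $k(k+1)/2$ components, and no such tensor has a global minimizer with more than $2k^2$.

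The lower bound comes from a class of tensors, including weighted polynomial multiplication tensors, on which we solve the nonconvex problem for all values of the hyperparameter: the solution thresholds the entries one by one. On these tensors, neither tuning the hyperparameter nor using $\ell_p^p$ penalties with $p<2$ removes the quadratic loss. A quadratic loss also occurs for the nonnegative model, relative to the nonnegative rank. The upper bound comes from a representer theorem that holds for any loss function and saves one full dimension over Carath\'eodory's bound.
\end{abstract}

\section{Introduction}

\subsection{Context}
The number of components of a Canonical Polyadic Decomposition (CPD) is rarely known in advance. A common remedy is to allow too many components, penalize the norms of the factors, and count the components that survive. For matrices this is well founded. Ridge penalties on the two factors amount to a nuclear norm penalty~\cite{SRJ}, which thresholds the singular values, so $k$ components always suffice for data of rank $k$.

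For third-order tensors, ridge penalties amount to an $\ell_{2/3}$ penalty on the norms of the components~\cite{BMG}. Cohen and Leplat~\cite{CL} derived such implicit penalties for all Homogeneous Regularized Scale-Invariant (HRSI) models, and showed experimentally that ridge regularization prunes a nonnegative CPD to the correct rank. Since the exponent $2/3$ is smaller than the exponent $1$ of the matrix case, one might expect rank selection to be more reliable for tensors. In the worst case the opposite is true, and this work measures by how much.

\subsection{Notations}
We consider real tensors of order $n$ indexed by a finite set $I=I_1\times\dots\times I_n$, with $m_i=|I_i|$. The entry of $\T$ at $x\in I$ is $\T[x]$, and $\E_x$ has a one at $x$ and zeros elsewhere. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The rank of a tensor is the least number of real rank-one tensors that sum to it, and the nonnegative rank is defined likewise with nonnegative terms. Two elements of $I$ are \emph{neighbors} if they differ in exactly one coordinate.

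\subsection{The norm-regularized CPD model}\label{sec:model}
Given degrees $p_i>0$ and hyperparameters $\mu_i>0$, consider the HRSI problem
\begin{equation}\label{eq:explicit}
\min_{X_i\in\R^{m_i\times r}}\ \Big\|\T-\sum_{q=1}^r\cL_q\Big\|^2+\sum_{i=1}^n\mu_i\sum_{q=1}^r g_i(X_i[:,q]),
\qquad \cL_q=X_1[:,q]\otimes\dots\otimes X_n[:,q].
\end{equation}
Unless stated otherwise, $g_i=\|\cdot\|^{p_i}$. Put
\[
\theta=\Big(\sum_i \frac1{p_i}\Big)^{-1},\qquad \nu=\frac1\theta\prod_i(p_i\mu_i)^{\theta/p_i}.
\]
For any positive-definite $g_i$ that are positively homogeneous of degrees $p_i$, the weighted arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\sum_i\mu_ig_i(x_i)\ \ge\ \nu\prod_i g_i(x_i)^{\theta/p_i},
\end{equation}
and equality is reached by rescaling the $x_i$ without changing their tensor product. This is the balancing principle of~\cite{CL}. It makes~\eqref{eq:explicit} equivalent to the implicit problem
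\begin{equation}\label{eq:implicit}
\min_{K\le r,\ \operatorname{rank}\cL_q=1}\ F_{\T}(\cL_1,\dots,\cL_K):=\Big\|\T-\sum_{q=1}^K\cL_q\Big\|^2+\nu\sum_{q=1}^K\|\cL_q\|^\theta .
\end{equation}
A \emph{family} is a finite list of nonzero rank-one tensors, called its \emph{components}. Its \emph{residual} is $\T-\sum_q\cL_q$. A \emph{solution} is a global minimizer, and its number $K$ of components is the selected rank.

We assume $0<\theta<1$ throughout. \emph{Ridge CPD} is the case $n\ge3$, $p_i=2$, $\mu_i=\mu$, for which $\theta=2/n$ and $\nu=n\mu$. The \emph{nonnegative problem} adds the constraints $\cL_q\ge0$.

\subsection{Current limitations}
Problem~\eqref{eq:implicit} favors few components, but this does not relate $K$ to the rank of $\T$. Cohen and Leplat note that they could not transfer the usual sparsity guarantees to rank-one components. They leave open whether the implicit penalty can fail to induce low-rank solutions~\cite[Section~2.2, Example~1]{CL}, and they point to the lack of representer theorems for these models~\cite[Section~1.4]{CL}.

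For a third-order tensor of rank $k$, the standard Carath\'eodory argument gives $K\le k^3$. We know of no earlier lower bound that is superlinear in $k$. One difficulty is that a lower bound has to control the global minimizers of a nonconvex problem. Another is that it cannot come from the rank of the data, which is small by assumption.

\subsection{Contributions and Impact}
Let $K^\ast(k)$ be the largest number of components in a solution of ridge CPD, over all third-order tensors of rank at most $k$, all $r$ and all $\mu>0$. Our main result is
\begin{equation}\label{eq:main}
\frac{k(k+1)}2\ \le\ K^\ast(k)\ \le\ 2k^2 .
\end{equation}
It rests on two general statements.
\begin{itemize}
\item A representer theorem bounds $K$ by $\frac{2-\theta}{2-2\theta}\,m_1\cdots m_{n-1}$, whatever the loss and the last dimension (Theorem~\ref{th:rep}).
\item For a class of tensors that we call graded packings, all solutions are obtained by entrywise thresholding (Theorem~\ref{th:packing}). These tensors can have far more nonzero entries than their rank.
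\end{itemize}
Section~\ref{sec:show} derives the lower bound in~\eqref{eq:main} and shows that several natural remedies fail.
\begin{itemize}
\item The lower bound holds for every solution, for every $\theta\in(0,1)$, and under small perturbations of the data (Theorem~\ref{th:lower}).
\item On an explicit tensor, whatever the hyperparameters, a solution with $K$ components fits the data worse than some tensor of rank at most $\sqrt{8K+1}$. This also holds for all $\ell_p^p$ penalties with $p\le2$ (Theorem~\ref{th:path}).
\item The ridge nonnegative CPD of~\cite{CL} can select $\Omega(k^2)$ components for a positive tensor of nonnegative rank at most $k$ (Theorem~\ref{th:nonneg}).
\item At order $n$, the exponent of $k$ lies between $(n-1)/2$ and $n-1$ (Corollary~\ref{cor:upper} and Proposition~\ref{prop:high}).
\end{itemize}
For third-order CPD, the rank selection effect described in~\cite{CL} thus admits an unconditional guarantee with a quadratic loss, and any subquadratic guarantee needs further assumptions.

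\section{Implicit regularization bounds the number of components}\label{sec:upper}
Both results of this section compare a solution with a competitor in which one component has been removed. The proofs are in Appendix~\ref{app:upper}.

\subsection{Components cannot be small}
Call a family \emph{reduced} if all its components satisfy $\|\cL_q\|^{2-\theta}\ge(1-\theta)\nu$. The following fact is a version of the known lower bounds on nonzero coefficients in $\ell_p$-regularized least squares~\cite{CXY}.

\begin{proposition}\label{prop:reduced}
Every solution of~\eqref{eq:implicit}, and every solution of the nonnegative problem, is reduced.
\end{proposition}

\subsection{A representer theorem}
Fix the first $n-1$ factor matrices. If the columns of their Khatri--Rao product are linearly dependent, a component can be removed and its last factor distributed among the other components, with no change in the fitted tensor. When the dependencies are numerous, one such move is spread thinly enough to lower the penalty.

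\begin{theorem}\label{th:rep}
In~\eqref{eq:explicit}, replace the squared error by any function of $\sum_q\cL_q$. Let $g_1,\dots,g_{n-1}$ be any positive-definite, positively homogeneous regularizations, and let $g_n=\|\cdot\|^{p_n}$ with $X_n$ unconstrained. If $\theta<1$, the number $K$ of components of any solution of finite cost satisfies
\[
K\le\frac{2-\theta}{2-2\theta}\,D,\qquad
D=\dim\operatorname{span}\{X_1[:,q]\otimes\dots\otimes X_{n-1}[:,q]:\cL_q\neq0\}.
\]
\end{theorem}

With the squared error and Euclidean regularizations, the factors of a solution lie in the spans of the factors of the data. The dimensions then disappear from the bound.

\begin{corollary}\label{cor:upper}
If $\T$ has rank at most $k$, every solution of~\eqref{eq:implicit} has at most $\frac{2-\theta}{2-2\theta}k^{n-1}$ components. For ridge CPD this is $\frac{n-1}{n-2}k^{n-1}$, which equals $2k^2$ when $n=3$.
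\end{corollary}

\subsection{Related literature}
Bazerque, Mateos and Giannakis~\cite{BMG} obtained~\eqref{eq:implicit} for third-order ridge CPD and proved that the solution vanishes for large $\mu$. Shi et al.~\cite{SLSL} argue from this formulation that a suitable hyperparameter finds the true rank. Fan et al.~\cite{FDYZU} treat general exponents under the name of tensor Schatten-$p$ quasi-norms. Their guarantees concern generalization and recovery errors.

The closest negative result that we know concerns the convex case $\theta=1$. Derksen~\cite{Der} proved that the schoolbook decomposition of the matrix multiplication tensor attains the nuclear norm, whereas Strassen's shorter decomposition does not. Friedland and Lim~\cite{FL} define the nuclear rank as the least length of a decomposition attaining that norm. Optimality is certified there by the dual norm, which does not give a sharp bound when $\theta<1$.

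For concave penalties on scalar coefficients, solutions have no more atoms than there are measurements; see for instance~\cite{PP}. In our setting this type of argument gives $m_1\cdots m_n$. For vector coefficients and a convex penalty, Shenouda et al.~\cite{SPLN} show that some solution has, in our notation, at most $\min(D^2,Dm_n)$ atoms. Theorem~\ref{th:rep} uses concavity to obtain a bound that is linear in $D$ and holds for every solution.

\section{Graded packings are solved by entrywise thresholding}\label{sec:packing}

\subsection{Graded packings}
Choose weights $w_i:I_i\to(0,\infty)$ and put $W(x)=\prod_iw_i(x_i)$. Let $S=\{a_1,\dots,a_N\}\subseteq I$, let $\lambda_j=W(a_j)$, and let $0<t<1$. We make three assumptions.
\begin{itemize}
\item[\textbf{G1}] No two elements of $S$ are neighbors.
\item[\textbf{G2}] Every $x\in I$ has at most one neighbor $a\in S$ with $W(a)>W(x)$.
\item[\textbf{G3}] $\lambda_{j+1}\le t\lambda_j$ for all $j<N$.
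\end{itemize}
We then call $\T=\sum_j\lambda_j\E_{a_j}$ a \emph{$t$-graded packing}. It is obtained from the indicator tensor of $S$ by a diagonal scaling in each mode, so the two tensors have the same rank. Positive multiples of a $t$-graded packing are again $t$-graded packings.

Supports satisfying \textbf{G1} are called free in algebraic complexity~\cite{CVZ}. Assumption \textbf{G2} says that the axis-parallel rays leaving different points of $S$ toward strictly smaller weights are disjoint. This is a variant of tripod packing~\cite{GL}, with the useful difference that a mode with constant weights carries no rays.

\subsection{The solutions for all hyperparameters}
Fitting each entry separately costs
\[
\Phi=\sum_{j=1}^N\varphi(\lambda_j),\qquad \varphi(\lambda)=\min_{\sigma\in\R}\ (\lambda-\sigma)^2+\nu|\sigma|^\theta .
\]
For $\lambda>0$ the minimizers $\sigma$ lie in $[0,\lambda)$, and they are nonzero when $\nu<\lambda^{2-\theta}$. The next theorem states that no family does better, even if $\T$ has a much shorter exact decomposition.

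\begin{theorem}\label{th:packing}
Let $\tau=\min(\theta/2,1-\theta)$. There is $\eps=\eps(n,\theta)\in(0,1)$ such that the following holds for every $t$-graded packing $\T$ with $Nt^\tau\le\eps$.
\begin{enumerate}
\item[(i)] For all $\nu>0$ and $r\ge N$, the minimum in~\eqref{eq:implicit} is $\Phi$. The solutions are exactly the families formed by the nonzero tensors among $\sigma_1\E_{a_1},\dots,\sigma_N\E_{a_N}$, where each $\sigma_j$ attains $\varphi(\lambda_j)$. A solution with $K$ components uses the positions $a_1,\dots,a_K$.
\item[(ii)] If $\nu=1$ and $\lambda_N\ge2$, every reduced family with $F_\T\le\Phi+\eps$ has exactly $N$ components.
\end{enumerate}
\end{theorem}

For third-order ridge CPD, $\tau=1/3$, so $t$ may be a constant multiple of $N^{-3}$.

The proof, in Appendix~\ref{app:packing}, matches components to entries from the largest entry down. The main point is that a matched component cannot cheaply produce a smaller entry as well. By \textbf{G1}, it would have to tilt in at least two modes, creating unwanted entries next to its own position. By \textbf{G2}, it cannot rely on other heavy components to cancel these entries.

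The conclusion extends to other regularizations by comparison.

\begin{corollary}\label{cor:other}
Let each $g_i$ be positively homogeneous of degree $p_i$, with $\theta<1$. Suppose that $g_i(x)\ge\|x\|^{p_i}$, with equality at the standard basis vectors. Then Theorem~\ref{th:packing}(i) also describes the components of the solutions of~\eqref{eq:explicit}. For $n\ge3$ this covers $g_i=\|\cdot\|_{p_i}^{p_i}$ with any $0<p_i\le2$, with or without nonnegativity constraints.
\end{corollary}
\begin{proof}
By~\eqref{eq:amgm}, the cost in~\eqref{eq:explicit} is at least $F_\T\ge\Phi$. The families in Theorem~\ref{th:packing}(i) have balanced nonnegative factors of cost exactly $\Phi$. Hence they are solutions, and every solution has $F_\T=\Phi$.
\end{proof}

\section{Showcases}\label{sec:show}
It remains to find graded packings of small rank. We use the classical evaluation and interpolation algorithms for polynomial multiplication~\cite{BCS}. In every example $t$ is taken small enough for Theorem~\ref{th:packing}. The remaining proofs are in Appendix~\ref{app:show}.

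\subsection{Third-order CPD}
For $h\ge1$, let $I_1=\{-(h-1),\dots,h-1\}$ and $I_2=I_3=\{0,\dots,h-1\}$. Define
\begin{equation}\label{eq:Th}
\T_h[x_1,x_2,x_3]=\begin{cases}t^{\,hx_2+(h+1)x_3}&\text{if }x_1=x_2-x_3,\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{proposition}\label{prop:Th}
The tensor $\T_h$ is a $t$-graded packing with $h^2$ nonzero entries and rank $2h-1$.
\end{proposition}
\begin{proof}
Take $w_1=1$, $w_2(x_2)=t^{hx_2}$ and $w_3(x_3)=t^{(h+1)x_3}$. Two coordinates of a point of the support determine the third, which gives \textbf{G1}. The exponents $h(x_2+x_3)+x_3$ are distinct integers, which gives \textbf{G3}.

For \textbf{G2}, let $x$ be outside the support and put $\delta=x_1-x_2+x_3$. Its only possible neighbors in the support are
\[
(x_1-\delta,x_2,x_3),\qquad(x_1,x_2+\delta,x_3),\qquad(x_1,x_2,x_3-\delta).
\]
The first has the same weight as $x$. The second is heavier only if $\delta<0$, and the third only if $\delta>0$.

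Finally, choose distinct $\xi_1,\dots,\xi_{2h-1}>0$. Inverting a Vandermonde matrix gives vectors $c_q$ with $\sum_qc_q[x_1]\xi_q^{y}=\mathbf 1[x_1=y]$ for all $x_1,y\in I_1$. Setting $y=x_2-x_3$ shows that the rank is at most $2h-1$. The $2h-1$ slices along the first mode are nonzero and have disjoint supports, so equality holds.
\end{proof}

The half of $\T_k$ with $x_1\ge0$ is a limit of tensors of rank at most $k$. Together with the stability statement in Theorem~\ref{th:packing}(ii), this yields the lower bound in~\eqref{eq:main}.

\begin{theorem}\label{th:lower}
For every $k\ge1$, $\theta\in(0,1)$ and $\nu>0$, there is an open subset of $\R^{k\times k\times k}$ that contains a tensor of rank at most $k$ and has the following property. For every $\T$ in this set and every $r\ge k(k+1)/2$, all solutions of~\eqref{eq:implicit} have exactly $k(k+1)/2$ components.
\end{theorem}

\subsection{Tuning the hyperparameters does not help}
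A larger hyperparameter does reduce the number of components. On $\T_h$, however, the number of components is quadratically too large for the accuracy achieved at every point of the regularization path.

\begin{theorem}\label{th:path}
Consider~\eqref{eq:explicit} with $\T=\T_h$, $r\ge h^2$, and any regularizations allowed in Corollary~\ref{cor:other}.
\begin{enumerate}
\item[(i)] For all sufficiently small $\nu>0$, every solution has $h^2$ components.
\item[(ii)] For every $\nu>0$ and every solution $\cL_1,\dots,\cL_K$, some tensor of rank at most $\sqrt{8K+1}$ is strictly closer to $\T_h$ than $\sum_q\cL_q$ is.
\end{enumerate}
\end{theorem}

\paragraph{The loss is not caused by diverging components.}
Short decompositions of a tensor sometimes require very large terms that cancel~\cite{dSL}, and a norm penalty naturally avoids them. This is not the situation here. With $k=2h-1$, the discrete Fourier transform of length $k$ writes $\T_h$ as a sum of $k$ complex rank-one tensors of norm $\|\T_h\|/\sqrt k$. Expanding the conjugate pairs gives at most $2k-1$ real terms, each of norm at most $2\|\T_h\|/\sqrt k$.

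\subsection{Nonnegative CPD}
For the nonnegative problem, the appropriate benchmark is the nonnegative rank. Adding a large positive rank-one tensor to a multiple of $\T_h$ makes the nonnegative rank $O(h)$. A suitable choice of this tensor adds only one component to the solutions.

\begin{theorem}\label{th:nonneg}
For every $h\ge1$, $\theta\in(0,1)$ and $\nu>0$, there is an entrywise positive tensor of size $2h\times(h+1)\times(h+1)$ and nonnegative rank at most $8h-4$ such that, for every $r\ge h^2+1$, all solutions of the nonnegative problem have exactly $h^2+1$ components.
\end{theorem}

\subsection{Higher orders}
A code of minimum distance at least three satisfies \textbf{G1} and \textbf{G2} for all weights. Such codes show that the exponent of $k$ must grow with the order.

\begin{proposition}\label{prop:high}
Let $\theta\in(0,1)$. In each case below, there is a tensor of order $n$ and rank at most $k$ such that, for all $r\ge N$ and all sufficiently small $\nu>0$, every solution of~\eqref{eq:implicit} has $N$ components:
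\begin{enumerate}
\item[(i)] $n\ge3$, $k=n^3h^2$ and $N=h^{n-1}$, for any integer $h\ge1$;
\item[(ii)] $n=2^d-1$ with $d\ge2$, $k=n+1$ and $N=2^{k-1}/k$.
\end{enumerate}
\end{proposition}

\section{Conclusions and perspectives}
For third-order tensors of rank $k$ and any fixed $\theta<1$, the worst-case number of components selected by Euclidean norm regularization is $\Theta(k^2)$. A more concave implicit penalty does not change this order of growth.

Our results concern global minimizers, and the lower bounds assume that $r$ is large enough not to be the limiting constraint. They count the components that the model returns, and do not bound the rank of their sum from below. The examples also have a wide dynamic range, of order $\exp(O(k^2\log k))$. Some separation of scales is unavoidable: if $\T=\sum_{q\le k}\mathcal M_q$ with rank-one terms and $r\ge k$, then Proposition~\ref{prop:reduced} gives $K\le((1-\theta)\nu)^{-\theta/(2-\theta)}\sum_q\|\mathcal M_q\|^\theta$.

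Three questions remain. The first is whether a polynomial dynamic range can already force a quadratic loss. The second is the exact exponent at order $n\ge4$. It is at most $n-1$, and at least $\max(2,(n-1)/2)$, where the value $2$ comes from adding modes of dimension one to Theorem~\ref{th:lower}. The third is the worst case when all modes are nonnegative, since Theorem~\ref{th:rep} needs one unconstrained mode.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:reduced}]
Let $\Z$ be the residual of a solution and $\cL$ one of its components. Replacing $\cL$ by $c\cL$ is feasible for all $c\ge0$. Stationarity at $c=1$ gives $2\langle\Z,\cL\rangle=\theta\nu\|\cL\|^\theta$. Comparison with $c=0$ gives $2\langle\Z,\cL\rangle+\|\cL\|^2\ge\nu\|\cL\|^\theta$. The claim follows by subtraction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rep}]
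Write the components as $\cL_q=y_q\otimes x_q$ with $x_q=X_n[:,q]\ne0$, for $q\le K$. By~\eqref{eq:amgm}, the penalty after balancing is $\nu\sum_qc_q\|x_q\|^\theta$, where $c_q=\prod_{i<n}g_i(X_i[:,q])^{\theta/p_i}>0$. Put $\omega_q=c_q\|x_q\|^{\theta-2}$.

Let $v\in\R^K$ satisfy $\sum_qv_qy_q=0$. For any $z\in\R^{m_n}$, replacing every $x_q$ by $x_q+v_qz$ leaves $\sum_q\cL_q$ unchanged. Therefore $z=0$ is a global minimizer of
\[
G(z)=\sum_qc_q\|x_q+v_qz\|^\theta .
\]
In particular $\nabla G(0)=0$, that is, $\sum_q\omega_qv_qx_q=0$.

Suppose $v_j=-1$ and take $z=x_j$, which removes component $j$. Concavity of $u\mapsto u^{\theta/2}$, followed by the stationarity condition, gives
\begin{align*}
0\le G(x_j)-G(0)
&\le-\omega_j\|x_j\|^2+\frac\theta2\sum_{q\ne j}\omega_q\big(2v_q\langle x_q,x_j\rangle+v_q^2\|x_j\|^2\big)\\
&=\|x_j\|^2\Big(-(1-\theta)\omega_j+\frac\theta2\sum_{q\ne j}\omega_qv_q^2\Big).
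\end{align*}
By homogeneity in $v$, every dependency $v$ and every $j$ satisfy
\[
\omega_jv_j^2\le\frac{\theta}{2-\theta}\sum_{q=1}^K\omega_qv_q^2 .
\]
The vectors $(\sqrt{\omega_q}\,v_q)_q$ form a subspace of $\R^K$ of dimension $K-D$. The last inequality says that every diagonal entry of the orthogonal projector on this subspace is at most $\theta/(2-\theta)$. Taking the trace gives $K-D\le K\theta/(2-\theta)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $U_i$ be the span of the mode-$i$ factors in a decomposition of $\T$ with at most $k$ terms. Let $P$ be the orthogonal projector on $U_1\otimes\dots\otimes U_n$. It fixes $\T$ and maps rank-one tensors to tensors of rank at most one. Applying $P$ to all components does not increase the residual norm, and it strictly lowers the penalty unless all components are fixed. The mode-$i$ factors of a solution therefore lie in $U_i$, and Theorem~\ref{th:rep} applies with $D\le k^{n-1}$.
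\end{proof}

\section{Proof of the thresholding theorem}\label{app:packing}

\subsection{Setting}
Multiplying $\T$ and all components by $c>0$, and $\nu$ by $c^{2-\theta}$, multiplies the cost by $c^2$. We may thus assume $\nu=1$. Put
\[
\alpha=1-\theta/2,\qquad b=(1-\theta)^{1/(2-\theta)},\qquad\kappa=b/96,\qquad\lambda_{N+1}=0 .
\]
The components of a reduced family have norm at least $b$.

We use two small constants. The first, $\eta\in(0,1]$, is fixed in terms of $n$ and $\theta$ by Lemmas~\ref{lem:leak} and~\ref{lem:cost}. The second, $\eps\le1/2$, is chosen last, small enough in terms of $n$, $\theta$ and $\eta$. The letter $C$ denotes constants that depend only on $n$ and $\theta$, and not on $\eta$ or $\eps$.

By \textbf{G3} and $Nt^\tau\le\eps$, for every exponent $c\ge\tau$ we have $t^c\le\eps$ and
\begin{equation}\label{eq:geo}
\sum_{j\le s}\lambda_j^{-c}\le2\lambda_s^{-c},\qquad
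\sum_{j>s}\lambda_j^{c}\le2\lambda_{s+1}^{c},\qquad
\sum_{j\ne l}t^{\tau|j-l|}\le4\eps .
\end{equation}
For $\lambda>0$ we have $\varphi(\lambda)\le\min(\lambda^2,\lambda^\theta)$, and
\begin{equation}\label{eq:phi}
\varphi(\lambda-u)\ge\varphi(\lambda)-2\lambda^{\theta-1}|u|\qquad(u\in\R).
\end{equation}
Indeed, the right-hand side is negative if $u\ge\lambda$. Otherwise put $c=1-u/\lambda>0$. Substituting $\sigma=c\sigma'$ shows that $\varphi(c\lambda)\ge\min(c^2,c^\theta)\varphi(\lambda)$, and $\min(c^2,c^\theta)\ge1-2|u|/\lambda$.

Fix a reduced family $\cL_1,\dots,\cL_K$ with cost $F\le\Phi+\eps$ and residual $\Z$. For $0\le s\le\min(K,N)$, write $\sigma_j=\cL_j[a_j]$ for $j\le s$, and define
\[
R_s=\sum_{q>s}\|\cL_q\|^\theta,\qquad
\Delta_s=\sum_{j\le s}\big(\|\cL_j\|^\theta-|\sigma_j|^\theta\big)+R_s+\sum_{x\notin S}\Z[x]^2 .
\]
All terms in $\Delta_s$ are nonnegative, $\sum_{q>s}\|\cL_q\|\le R_s^{1/\theta}$, and
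\begin{equation}\label{eq:split}
F=\sum_{j\le s}\big(\Z[a_j]^2+|\sigma_j|^\theta\big)+\sum_{j>s}\Z[a_j]^2+\Delta_s .
\end{equation}

\begin{definition}
Every family is \emph{$0$-matched}. For $s\ge1$, the family is \emph{$s$-matched} if
\[
|\sigma_j|\ge\kappa\lambda_j\ \text{ and }\ \|\cL_j\|\le2\lambda_j\quad\text{for all }j\le s,
\qquad\text{and}\qquad\Delta_s\le\eta\lambda_s^\theta .
\]
\end{definition}

We shall prove by induction that the family can be reordered to be $K$-matched. In the four lemmas below it is assumed $s$-matched, and we write $R=R_s$, $\Delta=\Delta_s$ and $\Lambda_0=\max(1,R^{1/\theta})$.

\subsection{Matched components contribute little to the other entries}

\begin{lemma}\label{lem:leak}
If $\eta$ is small enough, then for all $j\le s$ and all $l\le N$ with $l\ne j$,
\[
|\cL_j[a_l]|\le C\Delta\,\lambda_j^{-\theta/2}\min\big(\lambda_j,\max(\lambda_l,\Lambda_0)\big)^\alpha .
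\]
\end{lemma}

\begin{proof}
Assume $s\ge1$. For $j\le s$ and $x\ne a_j$, convexity of $u\mapsto u^{2/\theta}$ gives
\[
\cL_j[x]^2\le\|\cL_j\|^2-\sigma_j^2\le\frac2\theta\|\cL_j\|^{2-\theta}\big(\|\cL_j\|^\theta-|\sigma_j|^\theta\big).
\]
With $C_1=\sqrt{8/\theta}$, it follows that
\begin{equation}\label{eq:own}
|\cL_j[x]|\le C_1\sqrt\Delta\,\lambda_j^\alpha .
\end{equation}
For $\Lambda\ge\Lambda_0$, put $V(x)=\max(W(x),\Lambda)$ and
\[
\gamma=\gamma(\Lambda)=\max\Big\{\frac{|\cL_j[x]|}{\min(\lambda_j,V(x))^\alpha}:\ j\le s,\ x\text{ a neighbor of }a_j\Big\},
\]
where an empty maximum is zero. This is a continuous function of $\Lambda$. Let $\gamma^\ast=\kappa\lambda_s^{\theta/2}/4$. In Steps 1 and 2 we fix $\Lambda$ and assume $\gamma\le\gamma^\ast$.

\emph{Step 1: distant entries.} Let $j\le s$, and let $y$ differ from $a_j$ in $d\ge2$ coordinates. Let $x^1,\dots,x^d$ be the neighbors of $a_j$ obtained by making one of these $d$ changes. Since $\cL_j$ and $W$ both have rank one,
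\[
\cL_j[y]\,\sigma_j^{d-1}=\prod_{e=1}^d\cL_j[x^e],\qquad
\frac{W(y)}{\lambda_j}=\prod_{e=1}^d\frac{W(x^e)}{\lambda_j}.
\]
Moreover,
\[
\prod_{e=1}^d\min\Big(1,\frac{V(x^e)}{\lambda_j}\Big)\le\min\Big(1,\frac{V(y)}{\lambda_j}\Big).
\]
To see this, note that the product is at most $1$. It is at most $\Lambda/\lambda_j$ if some $V(x^e)$ equals $\Lambda$, and at most $W(y)/\lambda_j$ otherwise. Using $\gamma\lambda_j^\alpha/|\sigma_j|\le\gamma\lambda_j^{-\theta/2}/\kappa\le1$, we obtain
\begin{equation}\label{eq:far}
|\cL_j[y]|\le\gamma\Big(\frac{\gamma\lambda_j^\alpha}{|\sigma_j|}\Big)^{d-1}\min(\lambda_j,V(y))^\alpha
\le\frac{\gamma^2}{\kappa}\lambda_j^{-\theta/2}\min(\lambda_j,V(y))^\alpha .
\end{equation}

\emph{Step 2: neighboring entries.} Let $x$ be a neighbor of $a_j$, with $j\le s$. If $\lambda_j\le V(x)$, the corresponding ratio in the definition of $\gamma$ is at most $C_1\sqrt\Delta$ by~\eqref{eq:own}.

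Suppose now that $\lambda_j>V(x)$. By \textbf{G1}, $x\notin S$, so
\[
-\cL_j[x]=\sum_{l\le s,\ l\ne j}\cL_l[x]+\sum_{q>s}\cL_q[x]+\Z[x].
\]
We bound the terms on the right as follows.
\begin{itemize}
\item By \textbf{G1}, at most $n-1$ points $a_l\neq a_j$ are neighbors of $x$. Since $\lambda_j>W(x)$, \textbf{G2} forces $\lambda_l\le W(x)\le V(x)$ for each of them. By~\eqref{eq:own}, each such term of the first sum is at most $C_1\sqrt\Delta\,V(x)^\alpha$ in absolute value.
\item By~\eqref{eq:far} and~\eqref{eq:geo}, the other terms of the first sum total at most $2\gamma^2\kappa^{-1}\lambda_s^{-\theta/2}V(x)^\alpha\le\frac\gamma2V(x)^\alpha$.
\item The second sum is at most $R^{1/\theta}=\sqrt R\,(R^{1/\theta})^\alpha\le\sqrt\Delta\,V(x)^\alpha$ in absolute value.
\item Since $V(x)\ge1$, we have $|\Z[x]|\le\sqrt\Delta\le\sqrt\Delta\,V(x)^\alpha$.
\end{itemize}
With $C_2=nC_1+2$, the two cases together give $\gamma\le C_2\sqrt\Delta+\gamma/2$, that is, $\gamma\le2C_2\sqrt\Delta$.

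\emph{Step 3: continuity.} Choose $\eta<(\kappa/(8C_2))^2$, so that $2C_2\sqrt\Delta<\gamma^\ast$. By Step 2, the function $\gamma$ takes no value in the nonempty interval $(2C_2\sqrt\Delta,\gamma^\ast]$ on $[\Lambda_0,\infty)$. For $\Lambda\ge\max(\lambda_1,\Lambda_0)$, inequality~\eqref{eq:own} gives $\gamma(\Lambda)\le C_1\sqrt\Delta$. The intermediate value theorem therefore gives $\gamma(\Lambda_0)\le2C_2\sqrt\Delta$. By \textbf{G1}, we may now apply~\eqref{eq:far} with $\Lambda=\Lambda_0$ and $y=a_l$.
\end{proof}

For $l>s$, let $v_l=\sum_{j\le s}\cL_j[a_l]$. Then $v_l=0$ if $s=0$. For $s\ge1$, Lemma~\ref{lem:leak} and~\eqref{eq:geo} give
\begin{equation}\label{eq:v}
|v_l|\le C\Delta\,\lambda_s^{-\theta/2}\max(\lambda_l,\Lambda_0)^\alpha .
\end{equation}

\subsection{A lower bound on the cost}

\begin{lemma}\label{lem:cost}
If $\eta$ and $\eps$ are small enough, then
\begin{equation}\label{eq:cost}
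F\ge\sum_{j\le s}\varphi(\lambda_j)+\sum_{j>s}\Z[a_j]^2+(1-C\eps)\Delta-4\lambda_s^{\theta-1}R^{1/\theta},
\end{equation}
where the last term is omitted if $s=0$. Moreover,
\begin{equation}\label{eq:budget}
\frac\Delta2+\sum_{j>s}\Z[a_j]^2\le2\lambda_{s+1}^\theta+\eps .
\end{equation}
\end{lemma}

\begin{proof}
For $s=0$, inequality~\eqref{eq:cost} follows from~\eqref{eq:split}. Let $s\ge1$. From $b\le\|\cL_s\|\le2\lambda_s$ and $R\le\lambda_s^\theta$ we get $\Lambda_0\le C\lambda_s$. For distinct $j,l\le s$, Lemma~\ref{lem:leak} then gives
\[
\lambda_l^{\theta-1}|\cL_j[a_l]|\le
\begin{cases}C\Delta(\lambda_l/\lambda_j)^{\theta/2}&\text{if }j<l,\\
C\Delta(\lambda_j/\lambda_l)^{1-\theta}&\text{if }j>l.\end{cases}
\]
Both bounds are at most $C\Delta t^{\tau|j-l|}$. Put $u_l=\sum_{q\ne l}\cL_q[a_l]$ for $l\le s$. By~\eqref{eq:geo},
\[
\sum_{l\le s}\lambda_l^{\theta-1}|u_l|\le C\eps\Delta+2\lambda_s^{\theta-1}R^{1/\theta}.
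\]
Since $\Z[a_l]+\sigma_l=\lambda_l-u_l$, we have $\Z[a_l]^2+|\sigma_l|^\theta\ge\varphi(\lambda_l-u_l)$. Inserting this in~\eqref{eq:split} and using~\eqref{eq:phi} proves~\eqref{eq:cost}.

The last term of~\eqref{eq:cost}, when present, has absolute value
\[
4R\,(R^{1/\theta}/\lambda_s)^{1-\theta}\le4\eta^{(1-\theta)/\theta}\Delta\le\Delta/4
\]
for small $\eta$. Take also $C\eps\le1/4$. Then~\eqref{eq:budget} follows from $F\le\Phi+\eps$ and $\sum_{j>s}\varphi(\lambda_j)\le2\lambda_{s+1}^\theta$.
\end{proof}

The constant $\eta$ is fixed from now on.

\subsection{Matching one more component}
When $s<N$, abbreviate
\[
\lambda=\lambda_{s+1},\qquad v=v_{s+1},\qquad z=\Z[a_{s+1}],\qquad u=\sum_{q>s}\cL_q[a_{s+1}].
\]
Thus $\lambda=v+z+u$ and $|u|^\theta\le R$.

\begin{lemma}\label{lem:next}
Let $s<N$ and $\lambda^\theta\ge b^\theta/8$. Then $\Delta\le C\lambda^\theta$ and $|v|\le C\eps\lambda$. If moreover $\lambda\ge48$ and $\eps$ is small enough, then $R^{1/\theta}\ge\lambda/2$.
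\end{lemma}

\begin{proof}
Since $\lambda$ is bounded below by a constant, \eqref{eq:budget} gives $\Delta\le C\lambda^\theta$, and hence $\Lambda_0\le C\lambda$. If $s=0$ then $v=0$. Otherwise~\eqref{eq:v} gives $|v|\le C\lambda(\lambda/\lambda_s)^{\theta/2}\le C\eps\lambda$.

If $\lambda\ge48$, then~\eqref{eq:budget} gives $z^2\le3\lambda\le\lambda^2/16$. For small $\eps$ we also have $|v|\le\lambda/4$. Therefore $R^{1/\theta}\ge|u|\ge\lambda/2$.
\end{proof}

\begin{lemma}\label{lem:extend}
If $s<K$ and $\eps$ is small enough, then $s<N$, and the components $\cL_{s+1},\dots,\cL_K$ can be reordered so that the family is $(s+1)$-matched.
\end{lemma}

\begin{proof}
The family is reduced, so $\Delta\ge R\ge b^\theta$. For $\eps\le b^\theta/4$, inequality~\eqref{eq:budget} gives $\lambda_{s+1}^\theta\ge b^\theta/8$. Hence $s<N$ and Lemma~\ref{lem:next} applies. Using its last statement if $\lambda\ge48$, and $R^{1/\theta}\ge b$ otherwise, we obtain
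\begin{equation}\label{eq:R}
b\lambda/48\le R^{1/\theta}\le C\lambda .
\end{equation}

Compare~\eqref{eq:cost} with $F\le\Phi+\eps$ once more. Each of the quantities
\[
\eps,\qquad\eps\Delta,\qquad\sum_{j>s+1}\varphi(\lambda_j),\qquad\lambda_s^{\theta-1}R^{1/\theta}\ \ (\text{if }s\ge1)
\]
is at most $C\eps\lambda^\theta$. For the last one, use~\eqref{eq:R} and $(\lambda/\lambda_s)^{1-\theta}\le\eps$. Therefore
\begin{equation}\label{eq:tight}
\Delta+z^2\le\varphi(\lambda)+C\eps\lambda^\theta .
\end{equation}
On the other hand, \eqref{eq:phi} and Lemma~\ref{lem:next} give
\[
z^2+|u|^\theta\ge\varphi(\lambda-v)\ge\varphi(\lambda)-C\eps\lambda^\theta .
\]
Subtracting, we find
\begin{equation}\label{eq:squeeze}
|u|^\theta\le R\le\Delta\le|u|^\theta+C\eps\lambda^\theta .
\end{equation}
In view of~\eqref{eq:R}, this implies $|u|^\theta\ge(1-C\eps)R$.

Among the remaining components, let $\cL_{s+1}$ be one whose entry $\sigma_{s+1}$ at $a_{s+1}$ is largest in absolute value. Then
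\[
|u|\le\sum_{q>s}|\cL_q[a_{s+1}]|\le|\sigma_{s+1}|^{1-\theta}R .
\]
Raising to the power $\theta$ gives $|\sigma_{s+1}|^{\theta(1-\theta)}\ge(1-C\eps)R^{1-\theta}$. After enlarging $C$,
\begin{equation}\label{eq:sigma}
|\sigma_{s+1}|^\theta\ge(1-C\eps)R .
\end{equation}

We check the three required conditions for small $\eps$. By~\eqref{eq:sigma} and~\eqref{eq:R}, $|\sigma_{s+1}|\ge R^{1/\theta}/2\ge\kappa\lambda$. By~\eqref{eq:tight}, $\|\cL_{s+1}\|^\theta\le\Delta\le(1+C\eps)\lambda^\theta\le(2\lambda)^\theta$. Finally, by~\eqref{eq:R}, \eqref{eq:squeeze} and~\eqref{eq:sigma},
\[
\Delta_{s+1}=\Delta-|\sigma_{s+1}|^\theta=(\Delta-R)+(R-|\sigma_{s+1}|^\theta)\le C\eps\lambda^\theta\le\eta\lambda^\theta.\qedhere
\]
\end{proof}

\subsection{End of the proof of Theorem~\ref{th:packing}}
By Lemma~\ref{lem:extend} and induction, $K\le N$ and the family can be ordered to be $K$-matched. Take $s=K$, so that $R=0$ and $\Lambda_0=1$.

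Suppose $K<N$. Since $R=0$, Lemma~\ref{lem:next} forces $\lambda_{K+1}<48$. For $l>K$ we have $\Z[a_l]=\lambda_l-v_l$, so $\Z[a_l]^2\ge\lambda_l^2-2\lambda_l|v_l|$. If $K=0$, all $v_l$ vanish. Otherwise~\eqref{eq:v} and~\eqref{eq:geo} give
\[
\sum_{l>K}\lambda_l|v_l|\le C\Delta\,\lambda_K^{-\theta/2}\lambda_{K+1}\le C\Delta\,(\lambda_{K+1}/\lambda_K)^{\theta/2}\le C\eps\Delta .
\]
Thus, whether or not $K=N$, inequality~\eqref{eq:cost} yields for small $\eps$
\begin{equation}\label{eq:final}
F\ge\Phi+\sum_{j>K}\big(\lambda_j^2-\varphi(\lambda_j)\big)+\frac{\Delta_K}2 ,
\end{equation}
and all terms after $\Phi$ are nonnegative.

For (i), entrywise fitting is feasible because $r\ge N$. A solution therefore has $F\le\Phi$, and it is reduced by Proposition~\ref{prop:reduced}. By~\eqref{eq:final}, $F=\Phi$ and $\Delta_K=0$, so $\cL_j=\sigma_j\E_{a_j}$ for $j\le K$. Set $\sigma_j=0$ for $j>K$. The cost is then $\sum_j\big((\lambda_j-\sigma_j)^2+|\sigma_j|^\theta\big)$, which equals $\Phi$ exactly when every $\sigma_j$ attains $\varphi(\lambda_j)$. Conversely, every entrywise family of this kind has cost $\Phi$.

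For (ii), $\lambda_N\ge2$ gives $\lambda_N^2-\varphi(\lambda_N)\ge\lambda_N^2-\lambda_N\ge2>\eps$. Hence~\eqref{eq:final} excludes $K<N$. \qed

\section{Proofs for the showcases}\label{app:show}
By the rescaling at the start of Appendix~\ref{app:packing}, it suffices to prove Theorems~\ref{th:lower} and~\ref{th:nonneg} for $\nu=1$. We write $\cL$ for a whole family. If $\cL$ has residual $\Z'$ with respect to $\T'$, then for any $\T$,
\begin{equation}\label{eq:perturb}
F_{\T}(\cL)\le F_{\T'}(\cL)+2\|\Z'\|\,\|\T-\T'\|+\|\T-\T'\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Restrict $\T_k$ to $x_1\ge0$, and multiply it by a constant so that its smallest nonzero entry is $2$. Call the result $\T$. Restriction preserves \textbf{G1}--\textbf{G3}, so $\T$ is a graded packing of size $k\times k\times k$. Its support $\{x_1+x_3=x_2\}$ has $N=k(k+1)/2$ points.

Let $\|\T'-\T\|<\rho\le1$ and $r\ge N$. Let $\cL$ and $\cL'$ be solutions for $\T$ and $\T'$. Comparison with the empty family shows that both residuals have norm at most $B=\|\T\|+1$. Applying~\eqref{eq:perturb} twice, and using $F_{\T'}(\cL')\le F_{\T'}(\cL)$, gives
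\[
F_\T(\cL')\le\Phi+4B\rho+2\rho^2 .
\]
For small $\rho$, independent of $r$, Proposition~\ref{prop:reduced} and Theorem~\ref{th:packing}(ii) show that $\cL'$ has exactly $N$ components.

It remains to find a tensor of rank at most $k$ in this open ball. For $\delta>0$, let $\mathcal M_\delta[x_1,x_2,x_3]$ be the coefficient of $\zeta^{x_2}$ in the remainder of $\zeta^{x_1+x_3}$ modulo $\prod_{q=1}^k(\zeta-q\delta)$. This remainder is $\sum_q(q\delta)^{x_1}(q\delta)^{x_3}\ell_q(\zeta)$, where the $\ell_q$ are the Lagrange polynomials of the nodes $q\delta$. So $\mathcal M_\delta$ has rank at most $k$. As $\delta\to0$, the monic modulus tends to $\zeta^k$, and $\mathcal M_\delta$ tends to the indicator of the support of $\T$. Multiplying $\mathcal M_\delta$ entrywise by the weights $W$ of $\T$ preserves its rank and gives tensors converging to $\T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:path}]
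By Proposition~\ref{prop:Th} and Corollary~\ref{cor:other}, the solutions are those of Theorem~\ref{th:packing}(i), with $N=h^2$. All $\sigma_j$ are nonzero when $\nu<\lambda_N^{2-\theta}$, which proves (i).

For (ii), suppose first that $K=N$. The residual is nonzero because $\sigma_j<\lambda_j$, and $\T_h$ itself has rank $2h-1\le\sqrt{8K+1}$.

Suppose now that $K<N$. The squared residual norm is at least $\sum_{j>K}\lambda_j^2$. Write $a_{K+1}=(y_1,y_2,y_3)$ and $e=\min(y_2+y_3,h-1)$. The points $a_j$ are ordered first by $x_2+x_3$ and then by $x_3$. Hence the $e(e+1)/2$ points with $x_2+x_3<e$ precede $a_{K+1}$, and $2e+1\le\sqrt{8K+1}$. For the same reason, $a_1,\dots,a_{K+1}$ all satisfy $x_2,x_3\le e$.

Keep only the entries of $\T_h$ with $x_2,x_3\le e$. The resulting tensor has rank at most $2e+1$, by the interpolation argument of Proposition~\ref{prop:Th}. Its squared distance to $\T_h$ is at most $\sum_{j>K+1}\lambda_j^2$.
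\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nonneg}]
\emph{Construction.} Let $N=h^2$ and take $(N+1)t^\tau\le\eps$. Let $\T=\sum_j\lambda_j\E_{a_j}$ be the multiple of $\T_h$ whose smallest nonzero entry is $2$. Add a new index $\ast$ to each mode, pad $\T$ with zeros, and write $\E_\ast=\E_{(\ast,\ast,\ast)}$.

Give the new index the weight $M$ in each mode. A position with a coordinate equal to $\ast$ has at most one neighbor in $S\cup\{(\ast,\ast,\ast)\}$. Thus, for all large $M$, the tensor $\mathcal A_M=M^3\E_\ast+\T$ is a $t$-graded packing with $N+1$ entries. Let $\Phi_M$ be its optimal cost.

For $\rho>0$, choose entrywise positive unit vectors $u_i$ close to the basis vector $e_\ast$ of mode $i$, and rotations $Q_i$ close to the identity with $Q_ie_\ast=u_i$. We choose them so that $Q=Q_1\otimes Q_2\otimes Q_3$ is within $\rho$ of the identity in operator norm. Put
\[
\mathcal U=Q\E_\ast=u_1\otimes u_2\otimes u_3,\qquad\T^+=M^3\mathcal U+\T .
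\]
Then $\T^+$ is entrywise positive and $\|\T^+-Q\mathcal A_M\|\le\rho\|\T\|$.

\emph{Number of components.} Let $\cL$ be a solution of the nonnegative problem for $\T^+$ with $r\ge N+1$, and let $\Z$ be its residual. Comparison with the exact decomposition into $M^3\mathcal U$ and the $\lambda_j\E_{a_j}$ gives
\[
\|\Z\|^2+\sum_q\|\cL_q\|^\theta\le M^{3\theta}+\sum_j\lambda_j^\theta .
\]
Since $M^3\mathcal U=\sum_q\cL_q+\Z-\T$, subadditivity gives $M^{3\theta}\le\sum_q\|\cL_q\|^\theta+\|\Z\|^\theta+\|\T\|^\theta$. Hence
\[
\|\Z\|^2-\|\Z\|^\theta\le\|\T\|^\theta+\sum_j\lambda_j^\theta,
\]
and $\|\Z\|\le B$ for some $B$ independent of $M$, $\rho$ and $r$.

Let $\sigma_\ast$ and $\sigma_j$ attain $\varphi(M^3)$ and $\varphi(\lambda_j)$. The nonnegative family formed by $\sigma_\ast\mathcal U$ and the $\sigma_j\E_{a_j}$ has residual $z_\ast\mathcal U+\Z_0$, where $z_\ast=M^3-\sigma_\ast$, the tensor $\Z_0$ is supported on $S$, and $\|\Z_0\|\le\|\T\|$. From $z_\ast^2+\sigma_\ast^\theta\le M^{3\theta}\le|z_\ast|^\theta+\sigma_\ast^\theta$ we get $|z_\ast|\le1$. Also $|\langle\mathcal U,\Z_0\rangle|=|\langle\mathcal U-\E_\ast,\Z_0\rangle|\le\rho\|\T\|$. Comparison with this family gives $F_{\T^+}(\cL)\le\Phi_M+2\rho\|\T\|$. By~\eqref{eq:perturb},
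\[
F_{\mathcal A_M}(Q^{-1}\cL)=F_{Q\mathcal A_M}(\cL)\le\Phi_M+2(1+B)\rho\|\T\|+\rho^2\|\T\|^2 .
\]
Fix $\rho$, independently of $M$ and $r$, so that the right-hand side is at most $\Phi_M+\eps$. The family $Q^{-1}\cL$ is reduced by Proposition~\ref{prop:reduced}. By Theorem~\ref{th:packing}(ii), it has exactly $N+1$ components, and so does $\cL$.

\emph{Nonnegative rank.} Write $\T=\sum_{q=1}^kb_{1q}\otimes b_{2q}\otimes b_{3q}$ with $k=2h-1$, and let $c=Mk^{-1/3}$. Over the four sign triples with $s_1s_2s_3=1$, each sign and each product of two distinct signs has mean zero. Therefore
\[
\T^+=\frac14\sum_{q=1}^k\ \sum_{s_1s_2s_3=1}(cu_1+s_1b_{1q})\otimes(cu_2+s_2b_{2q})\otimes(cu_3+s_3b_{3q}).
\]
The vectors $u_i$ are positive and do not depend on $M$. For large $M$ all these factors are positive, so the nonnegative rank is at most $4k=8h-4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
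By Theorem~\ref{th:packing}(i), it suffices to exhibit graded packings with $N$ entries and rank at most $k$.

(i) Let $I_i=\{0,\dots,h-1\}$ for $i<n$ and $I_n=\{0,\dots,n^3h^2-1\}$. Let $S$ be the graph of
\[
f(x_1,\dots,x_{n-1})=\sum_{i<n}x_i+nh\sum_{i<n}ix_i ,
\]
which takes its values in $I_n$. Take $w_i(x_i)=t^{x_ih^{i-1}}$ for $i<n$ and $w_n=1$. Uniqueness of base-$h$ expansions gives \textbf{G3}.

The value of $f$ determines both sums, since the first is less than $nh$. Hence two distinct points of $S$ with the same last coordinate differ in at least three coordinates. As $S$ is a graph, this gives \textbf{G1}. It also gives \textbf{G2}, because a heavier neighbor of $x$ has the same last coordinate as $x$, and two neighbors of $x$ differ in at most two coordinates.

Interpolation at $k=n^3h^2$ distinct positive nodes gives $\mathbf 1[x_n=f]=\sum_qc_q[x_n]\xi_q^{f}$. Each term has rank at most one because $f$ is linear.

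(ii) Let $S\subset\{0,1\}^n$ be the binary Hamming code. It has minimum distance three and $2^n/(n+1)=2^{k-1}/k$ elements. The weights $w_i(x_i)=t^{x_i2^{i-1}}$ satisfy \textbf{G3}. The indicator of $S$ is $\frac1{n+1}\sum_{y\in S^\perp}\prod_i(-1)^{x_iy_i}$, where the dual code $S^\perp$ has $n+1$ elements. Its rank is therefore at most $n+1$.
\end{proof}

\end{document}
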